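# A Short Proof of the Freund–Jarre Sensitivity Theorem for Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider primal-dual pairs of linear semidefinite programs whose optimal solution is unique and strictly complementary. A theorem of Freund and Jarre says that such a solution varies differentiably under small changes of all the data, and that its derivative solves the linearized optimality conditions. We give a short, self-contained, coordinate-free proof. A standard change of variables turns the optimality conditions, inequalities included, into a square system of equations. A single trace identity then reduces the nonsingularity of its Jacobian to the assumed uniqueness. The proof needs no block decomposition, no nondegeneracy theory, and no strong duality theorem. Two examples show the role of its two ingredients.

**Keywords:** Semidefinite programming, sensitivity analysis, strict complementarity, implicit function theorem.

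## 1 Introduction

This note concerns the way in which a unique and strictly complementary solution $X,y,S$ of a pair of linear semidefinite programs moves when the objective, the right-hand side, and the constraint matrices are all slightly changed. Freund and Jarre [7, Theorem 1] showed that the motion is differentiable and described the derivative by linear equations. Our purpose is to prove their theorem, in full, by a simpler argument.

Differentiability also follows from the earlier second-order theory of nonlinear semidefinite programs [5, 13], on which the recent work [15] builds. Apart from this general theory, we know of two direct proofs. The one in [7] diagonalizes $X$ and $S$ simultaneously, discards the lower triangle of the equation $XS=0$, and examines the linearized system block by block. An extension to nonlinear programs is given in [8]. The other proof replaces $XS=0$ by $XS+SX=0$ and combines two theorems of Alizadeh, Haeberly, and Overton [2, 3] on nondegenerate solutions. It is written out for one-parameter families in [4, Theorem 2.19]; see also the perturbation bounds in [10]. Both proofs apply the implicit function theorem to equations from which the semidefiniteness constraints have been dropped.

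We use the unknown $Z=X-S$ instead, so that semidefiniteness and complementarity hold automatically. This is the device behind Robinson's normal map [12]. Reformulations of this kind are used in [6, 11, 14], where they are analyzed through spectral formulas for derivatives of the projection onto the semidefinite cone, and in [1] to compute derivatives for cone programs. Our contribution is the observation that, under strict complementarity, neither these formulas nor a block analysis is needed. It is enough to differentiate $XS=0$ and to insert $I=SW+WX$, with $W=(X+S)^{-1}$, into one trace.

Section 2 fixes the notation and proves the two standard facts that we use. Section 3 contains the theorem and its proof. In Section 4 we compare the proof with the earlier ones and give two examples.

## 2 Notation and two known results

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, with scalar product $X\bullet S=\operatorname{tr}(XS)$. We write $X\succeq0$ if $X$ is positive semidefinite, $X\succ0$ if it is positive definite, and $X^{1/2}$ for the unique positive semidefinite square root of $X\succeq0$. For any square matrix $M$, let $\|M\|^2=\operatorname{tr}(M^TM)$.

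A linear map $\mathcal A:\mathcal S^n\to\mathbb R^m$ with adjoint $\mathcal A^*$, a vector $b\in\mathbb R^m$, and a matrix $C\in\mathcal S^n$ determine the programs

$$(P)\qquad \text{minimize}\quad C\bullet X\quad\text{subject to}\quad \mathcal A(X)=b,\quad X\succeq0,$$

$$(D)\qquad \text{maximize}\quad b^Ty\quad\text{subject to}\quad \mathcal A^*(y)+S=C,\quad S\succeq0.$$

We call a triple $(X,y,S)$ feasible (optimal) if $X$ is feasible (optimal) for $(P)$ and $(y,S)$ is feasible (optimal) for $(D)$. The optimal triples form a convex set.

The first known result is weak duality. Every feasible triple satisfies

$$C\bullet X-b^Ty=X\bullet S=\|X^{1/2}S^{1/2}\|^2\ge0,$$

with equality exactly when $XS=0$. Hence a feasible triple with $XS=0$ is optimal, and if one such triple exists, then every optimal triple satisfies $XS=0$.

The second is the splitting of a matrix into its positive and negative parts. For $Z\in\mathcal S^n$, put

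$$|Z|:=(Z^2)^{1/2},\qquad Z_+:=\tfrac12(|Z|+Z),\qquad Z_-:=\tfrac12(|Z|-Z).$$

**Lemma 1** *The map $Z\mapsto(Z_+,Z_-)$ is a bijection from $\mathcal S^n$ onto the set of pairs $X\succeq0$, $S\succeq0$ with $XS=0$, and its inverse is $(X,S)\mapsto X-S$. The map is real analytic near every nonsingular $Z$.*

**Proof.** By the spectral theorem, $Z_\pm\succeq0$ and $Z_+Z_-=0$, and clearly $Z_+-Z_-=Z$. Conversely, if $X,S\succeq0$ and $XS=0$, then $(X-S)^2=(X+S)^2$. Thus $|X-S|=X+S$, and the two parts of $X-S$ are $X$ and $S$.

At $T\succ0$, the derivative $H\mapsto TH+HT$ of the map $T\mapsto T^2$ is injective on $\mathcal S^n$, because $H\bullet(TH+HT)=2\|T^{1/2}H\|^2$. By the inverse function theorem, the square root is analytic on the positive definite matrices. Finally, $Z^2\succ0$ when $Z$ is nonsingular. $\square$

## 3 The perturbation theorem

We now state and prove the theorem of Freund and Jarre.

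**Theorem 1** *Suppose that the programs $(P)$ and $(D)$ with data $(\mathcal A,b,C)$ have exactly one optimal triple $(\bar X,\bar y,\bar S)$, and that this triple is strictly complementary:*

$$\bar X\bar S=0,\qquad \bar X+\bar S\succ0. \tag{1}$$

*Then, for all data in a neighborhood of $(\mathcal A,b,C)$, there is exactly one optimal triple. It is strictly complementary, and it is a real analytic, hence differentiable, function of the data. Its derivative at $(\mathcal A,b,C)$ in any direction $(\Delta\mathcal A,\Delta b,\Delta C)$ is the only solution $(\dot X,\dot y,\dot S)\in\mathcal S^n\times\mathbb R^m\times\mathcal S^n$ of*

$$\begin{aligned}
\mathcal A(\dot X)&=\Delta b-\Delta\mathcal A(\bar X),\\
\mathcal A^*(\dot y)+\dot S&=\Delta C-\Delta\mathcal A^*(\bar y),\\
\dot X\bar S+\bar X\dot S&=0.
\end{aligned}\tag{2}$$

**Remark 1** The statement in [7] also assumes Slater's condition for both programs. We omit it because the proof never uses it. Analyticity and the persistence of uniqueness and strict complementarity come at no extra cost, and we do not claim them as new; compare [4, Section 2.3].

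**Remark 2** We keep from [7] the plan of showing that the homogeneous version of (2) has only the zero solution and then applying the implicit function theorem. Two further ideas are taken from there: the primal and dual parts of a homogeneous solution are orthogonal, and a small step along such a solution would give a second optimum. The latter idea also occurs in [2].

**Remark 3** Identity (4) below replaces the entrywise sign argument of [7]. It is modeled on the usual proof that interior-point directions such as that of [9] are well defined. That proof uses $S^{-1}$, which in general does not exist at an optimum, and we use $(\bar X+\bar S)^{-1}$ in its place. The resulting quadratic terms are related to the curvature terms written with pseudoinverses in [13, 14].

**Proof of Theorem 1.** *Step 1: the homogeneous system.* Let $U,V\in\mathcal S^n$ and $v\in\mathbb R^m$ satisfy

$$\mathcal A(U)=0,\qquad \mathcal A^*(v)+V=0,\qquad U\bar S+\bar XV=0. \tag{3}$$

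We show that $U$, $v$, and $V$ vanish. The first two equations give $\operatorname{tr}(UV)=-v^T\mathcal A(U)=0$. By (1), the matrix $W:=(\bar X+\bar S)^{-1}\succ0$ commutes with $\bar X$, so $I=\bar SW+W\bar X$. Inserting this between $U$ and $V$, and using $U\bar S=-\bar XV$ in each term, we obtain

$$\begin{aligned}
0=\operatorname{tr}(UV)&=\operatorname{tr}(U\bar S\,WV)+\operatorname{tr}(UW\,\bar XV)\\
&=-\operatorname{tr}(\bar XVWV)-\operatorname{tr}(UWU\bar S)\\
&=-\|W^{1/2}V\bar X^{1/2}\|^2-\|W^{1/2}U\bar S^{1/2}\|^2.
\end{aligned}\tag{4}$$

Hence $V\bar X=0$ and $U\bar S=0$.

For small $t>0$, the matrix $X_t:=\bar X+tU$ therefore satisfies $X_t\bar S=0$ and $X_t+\bar S\succ0$. It follows that $X_t^3=X_t(X_t+\bar S)X_t\succeq0$, and so $X_t\succeq0$. In the same way, $S_t:=\bar S+tV$ satisfies $S_t\bar X=0$ and $S_t\succeq0$. By (3) and weak duality, the triples $(X_t,\bar y,\bar S)$ and $(\bar X,\bar y+tv,S_t)$ are optimal. Uniqueness gives $U=0$, $v=0$, and $V=0$.

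*Step 2: the implicit function.* For data $d=(\mathcal A',b',C')$, consider the square system

$$\mathcal A'(Z_+)=b',\qquad (\mathcal A')^*(y)+Z_-=C' \tag{5}$$

in the unknowns $(Z,y)\in\mathcal S^n\times\mathbb R^m$. By Lemma 1, the linear map $(X,y,S)\mapsto(X-S,y)$ takes the feasible triples with $XS=0$ bijectively onto the solutions of (5). For the original data, we get the solution $(\bar Z,\bar y)$ with $\bar Z:=\bar X-\bar S$. Since $|\bar Z|=\bar X+\bar S\succ0$, the matrix $\bar Z$ is nonsingular, and (5) is analytic in $(Z,y,d)$ near this point.

Let $(H,v)$ lie in the kernel of the Jacobian of (5) with respect to $(Z,y)$ at this point. Let $U$ and $V$ be the derivatives of $Z_+$ and $Z_-$ at $\bar Z$ in the direction $H$. Then the first two equations of (3) hold, and differentiating $Z_+Z_-=0$ gives the third. By Step 1, $v=0$ and $H=U-V=0$. So the Jacobian is nonsingular.

By the analytic implicit function theorem, for all $d$ near $(\mathcal A,b,C)$ the system (5) has an isolated solution $(Z,y)$ near $(\bar Z,\bar y)$ that depends analytically on $d$. The triple $(X,y,S):=(Z_+,y,Z_-)$ is then analytic in $d$. It is optimal by weak duality, and it is strictly complementary because $X+S=|Z|\succ0$. Again by weak duality, all optimal triples for $d$ satisfy $XS=0$. The solution set of (5) is thus a linear one-to-one image of the convex set of optimal triples. A convex set with an isolated point has no other point, so the optimal triple is unique.

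Differentiating the identities $\mathcal A'(X)=b'$, $(\mathcal A')^*(y)+S=C'$, and $XS=0$ with respect to $d$ gives (2). By Step 1, (2) has no other solution. $\square$

Freund and Jarre also give a square form of (2) [7, Corollary 1]. It played no part in the proof above, but it is easily recovered. We order the eigenvalues as in [7, (6)].

**Corollary 1** *Under the hypotheses of Theorem 1, let $Q$ be an orthogonal matrix with*

$$Q^T\bar XQ=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad Q^T\bar SQ=\operatorname{diag}(\sigma_1,\dots,\sigma_n),$$

*where $\lambda_1,\dots,\lambda_k>0$ and $\sigma_{k+1},\dots,\sigma_n>0$. Replace the last equation of (2) by the condition that $E:=Q^T(\dot X\bar S+\bar X\dot S)Q$ vanish on and above its diagonal. The result is a nonsingular linear system of order $m+n(n+1)$, and its solution is the derivative $(\dot X,\dot y,\dot S)$.*

**Proof.** Let $x_{ij}$ and $s_{ij}$ be the entries of the symmetric matrices $Q^T\dot XQ$ and $Q^T\dot SQ$. Then $E_{ij}=\sigma_jx_{ij}+\lambda_is_{ij}$, where $\sigma_j=0$ for $j\le k$ and $\lambda_i=0$ for $i>k$. For $i<j$, the entry $E_{ji}$ therefore equals $(\lambda_j/\lambda_i)E_{ij}$ if $j\le k$, equals $(\sigma_i/\sigma_j)E_{ij}$ if $i>k$, and is zero otherwise. So the new system is equivalent to (2). It is square and has exactly one solution. $\square$

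## 4 Discussion

The proof of Theorem 1 rests on weak duality, the matrix square root, and the inverse and implicit function theorems. The following table compares it with the two earlier direct proofs.

| Task | Proof in [7] | Proof via [2, 3], as in [4] | Present proof |
|---|---|---|---|
| Obtain a square system | Choose an ordered common eigenbasis and show that the lower triangle of the linearization is redundant | Symmetrize $XS=0$ | Substitute $Z=X-S$ (Lemma 1) |
| Show that the Jacobian is nonsingular | Treat the diagonal and off-diagonal blocks separately | Derive primal and dual nondegeneracy [2], then apply [3, Theorem 3.1] | Identity (4) and uniqueness |
| Obtain optimal solutions of the perturbed programs | Prove $\operatorname{rank}\mathcal A=m$ and stability of Slater's condition, apply strong duality, and identify the optima with the implicit function | Show separately that the implicit function stays semidefinite | Every solution of (5) gives one |

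The price of these savings is Lemma 1. Strict complementarity is what places $\bar Z$ in the region where that lemma gives smoothness. Our first example, the familiar projection onto a half-line in semidefinite form, shows what can happen outside this region.

**Example 1** Consider the program

$$\text{minimize}\quad x_2-2\epsilon x_1\quad\text{subject to}\quad X=\begin{bmatrix}1&x_1&0\\ x_1&x_2&0\\ 0&0&x_1\end{bmatrix}\succeq0.$$

The constraint means $x_1\ge0$ and $x_2\ge x_1^2$, so the only solution is $x_1=\max\{\epsilon,0\}$, $x_2=x_1^2$. It is not differentiable at $\epsilon=0$. For $\epsilon=0$, the dual program is

$$\text{maximize}\quad y_1\quad\text{subject to}\quad S=\begin{bmatrix}-y_1&-y_2&-y_3\\ -y_2&1&-y_4\\ -y_3&-y_4&2y_2\end{bmatrix}\succeq0.$$

The optimal value $y_1=0$ forces $y_2=y_3=0$, and then $y_4=0$. Both programs thus have unique solutions, but $\bar Z=\operatorname{diag}(1,-1,0)$ is singular.

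On the other hand, smoothness of the splitting together with uniqueness does not by itself give differentiability. It was shown in [7, Example 1], with a cone having infinitely many facets, that the theorem does not carry over directly to general cones. The next example shows a failure at a point where the analogue of Lemma 1 holds.

**Example 2** Let $g(u):=(u_1^4+u_2^4)^{1/4}$ and $\mathcal K:=\{x\in\mathbb R^3\mid g(x_1,x_2)\le x_3\}$. Consider

$$\text{minimize}\quad -x_1-\epsilon x_2\quad\text{subject to}\quad x_3=1,\quad x\in\mathcal K.$$

For $\epsilon=0$, the primal and dual solutions are unique, namely $\bar x=(1,0,1)$ and $\bar y=-1$, $\bar s=(-1,0,1)$. The sum $\bar x+\bar s$ is interior to $\mathcal K$. The complementary pairs near $(\bar x,\bar s)$ are

$$x=(u,g(u)),\qquad s=\mu\,(-\nabla g(u),1),$$

with $u$ near $(1,0)$ and $\mu$ near $1$. At $u=(1,0)$ we have $\nabla g=(1,0)$ and $\nabla^2g=0$. The derivative of $(u,\mu)\mapsto x-s$ at the solution is therefore the invertible map

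$$(\dot u_1,\dot u_2,\dot\mu)\mapsto(\dot u_1+\dot\mu,\ \dot u_2,\ \dot u_1-\dot\mu).$$

So $x$ and $s$ are locally analytic functions of $x-s$, just as in Lemma 1. Nevertheless, the equality case of Hölder's inequality shows that the perturbed solution satisfies $x_2/x_1=\epsilon^{1/3}$, which is not differentiable at $\epsilon=0$.

What fails is Step 1. The direction $\dot x=(0,1,0)$, $\dot y=0$, $\dot s=0$ solves the homogeneous linearized system, yet $\bar x+t\dot x\notin\mathcal K$ for every $t\ne0$. For the semidefinite cone, identity (4) rules out such directions.
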